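# A Short Proof of the Shapley Value Dichotomy for Self-Join-Free Conjunctive Queries with Safe Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reshef, Kimelfeld and Livshits determined the data complexity of the Shapley value of a database fact for every self-join-free Boolean conjunctive query with safe negation, where some relations may be declared exogenous. The problem is $\mathrm{FP}^{\#\mathrm P}$-complete if the query has a non-hierarchical path, and solvable in polynomial time otherwise. We give a short proof of the full dichotomy. Hardness follows from one reduction that serves all patterns of negation: Shapley values are weighted integrals of a polynomial whose value at $1/2$ counts independent sets. Tractability follows from a recursion on the query as given, with no rewriting of the database. The only complexity result that the proof imports is the #P-hardness of counting independent sets in bipartite graphs.

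## 1 Introduction

The share of a database fact in a query answer can be scored by its responsibility [10], by its causal effect [14], or by its Shapley value [15] in a game where the endogenous facts are the players and the exogenous facts are always present. Livshits et al. [9] introduced the last score and classified its complexity for self-join-free Conjunctive Queries (CQs). Reshef, Kimelfeld and Livshits [13] extended the classification to safe negation, and to schemas where designated relations hold only exogenous facts. For illustration, the following query asks whether a doctor works at a hospital that has admitted an uninsured patient.

$$q()\ \text{:-}\ \mathrm{Doctor}(x),\ \mathrm{Works}(x,z),\ \mathrm{Admitted}(y,z),\ \neg\mathrm{Insured}(y) \tag{1}$$

By their dichotomy [13, Theorem 4.3], this query is tractable when the exogenous relations are Admitted and Insured, and hard when they are Works and Admitted. In this paper, we reprove that dichotomy (Theorem 3.1), and with it the special case without exogenous relations [13, Theorem 3.1].

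The original hardness proof passes through three basic queries. Hardness of $R(x),S(x,y),T(y)$ is imported from [9]. Hardness of $\neg R(x),S(x,y),\neg T(y)$ is obtained by reversing permutations. The mixed query $R(x),S(x,y),\neg T(y)$ requires its own count of permutations, an auxiliary instance, and an imported determinant. One of the three is then embedded into the given query. The original tractability proof transforms the query and the database three times (by complementing, by joining, and by projecting and padding), and then runs a modified version of the counting algorithm of [9].

Later work simplified parts of this picture. Deutch et al. [6] reduced the Shapley value to probabilistic query evaluation. Kara, Olteanu and Suciu [8] reproved the dichotomy for positive self-join-free CQs through an equivalence with model counting. Bienvenu, Figueira and Lafourcade [3] gave general reductions from fixed-size model counting, which recover part of the hardness results for negation. We know of no proof of the full dichotomy besides the original one, and recent work on negation uses it as a black box [4].

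Our proof rests on two observations. First, keep each endogenous fact independently with probability $p$. The query then holds with a probability that is a polynomial in $p$, and by Owen's formula [11], suitable Shapley values are weighted integrals of such a polynomial. These integrals determine the polynomial, because a nonzero square has a positive integral. We then evaluate at $p=1/2$, where presence and absence are equally likely, so the signs of the atoms play no role. This removes the basic queries, the permutation counts and the determinant. Second, in a connected query with no non-hierarchical path, some variable occurs in all non-exogenous atoms, unless these atoms have no variables. This removes the three transformations.

Several ingredients are borrowed. Obtaining a linear system from a gadget of growing size is the method of [2, 9], also used in [3, 13]. Our encoding of a graph adapts that of [13, Appendix C], which labels the variables of the path by edges and complements the negated relations. The two product rules in our algorithm are the safe-plan rules of Dalvi and Suciu [5], and it is known that deterministic relations do not disturb them [5, 7]. The positivity argument is the classical one for moment matrices.

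Section 2 fixes the terminology, and Section 3 contains the entire proof. Section 4 gives two further applications of the argument, and Section 5 concludes.

## 2 Preliminaries

### Databases and Queries

A *database* $D$ is a finite set of facts, partitioned into *exogenous* facts $D_{\mathsf x}$ and *endogenous* facts $D_{\mathsf n}$. Its set of constants is $\mathrm{Dom}(D)$. A schema $\mathcal S_X$ comes with a set $X$ of *exogenous relations*. In a database over $\mathcal S_X$, these relations have no endogenous facts, while the other relations may have facts of both kinds.

A *CQ with safe negation* (CQ$^\neg$) is an existentially closed conjunction $q$ of positive and negative atoms, in which each variable occurs in a positive atom. Atoms may contain constants and repeated variables. The query is *self-join-free* if its atoms use distinct relations. An atom is *non-exogenous* if its relation is not in $X$.

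Let $h$ assign constants to the variables, and let $\gamma$ be an atom. We write $h(\gamma)$ for the fact obtained by applying $h$ to $\gamma$ and dropping the negation, if any. The assignment *satisfies* $\gamma$ in a database if $\gamma$ is positive and $h(\gamma)$ is present, or $\gamma$ is negative and $h(\gamma)$ is absent. We set $q(D)=1$ if some assignment satisfies all atoms in $D$, and $q(D)=0$ otherwise.

Throughout, the schema and the query are fixed, and hardness is under polynomial-time Turing reductions.

### The Shapley Value

Let $f\in D_{\mathsf n}$, let $\sigma$ be a uniformly random ordering of $D_{\mathsf n}$, and let $\sigma_f$ be the set of facts that precede $f$. Then

$$\mathrm{Shapley}(D,q,f)=\mathbb E\big[\,q(D_{\mathsf x}\cup\sigma_f\cup\{f\})-q(D_{\mathsf x}\cup\sigma_f)\,\big].$$

This value is computable in $\mathrm{FP}^{\#\mathrm P}$: count the orderings where the difference is $1$, subtract the number where it is $-1$, and divide by $|D_{\mathsf n}|!$.

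For $p\in[0,1]$, let $D_p$ be the random database that contains $D_{\mathsf x}$ and keeps each endogenous fact independently with probability $p$. Owen's formula [11] states that

$$\mathrm{Shapley}(D,q,f)=\int_0^1\mathbb E\big[\,q(D_p\cup\{f\})-q(D_p\setminus\{f\})\,\big]\,dp. \tag{2}$$

To see this, generate $\sigma$ by giving the endogenous facts independent uniform arrival times in $[0,1]$. Given that $f$ arrives at time $p$, each other fact precedes it independently with probability $p$.

## 3 Exact Evaluation with Exogenous Relations

### 3.1 The Dichotomy

In the *Gaifman graph* of $q$, two variables are adjacent if some atom, of any kind, contains both. A simple path $z_0-z_1-\dots-z_k$ in this graph, with $k\ge1$, is *non-hierarchical* if there are non-exogenous atoms $\alpha$ and $\beta$ such that $z_0$ is the only variable of the path in $\alpha$, and $z_k$ is the only variable of the path in $\beta$. We say that $\alpha$ and $\beta$ *induce* the path.

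**Theorem 3.1** (Reshef, Kimelfeld and Livshits [13])**.** *Fix a schema $\mathcal S_X$ and a self-join-free CQ$^\neg$ $q$. Computing $\mathrm{Shapley}(D,q,f)$, given $D$ over $\mathcal S_X$ and $f\in D_{\mathsf n}$, is $\mathrm{FP}^{\#\mathrm P}$-complete if $q$ has a non-hierarchical path, and takes polynomial time if it has none.*

**Example 3.2.** Consider query (1). For $X=\{\mathrm{Works},\mathrm{Admitted}\}$, the atoms $\mathrm{Doctor}(x)$ and $\neg\mathrm{Insured}(y)$ induce the path $x-z-y$. For $X=\{\mathrm{Admitted},\mathrm{Insured}\}$, the non-exogenous atoms are $\mathrm{Doctor}(x)$ and $\mathrm{Works}(x,z)$. They induce no path, since the only variable of the first occurs in the second. ∎

We prove the positive side first.

### 3.2 Recursion for the Tractable Queries

A query is *connected* if its atoms cannot be split into two nonempty parts with no common variable.

**Lemma 3.3.** *Let $q$ be a connected CQ$^\neg$ with no non-hierarchical path. If some non-exogenous atom has a variable, then some variable occurs in every non-exogenous atom.*

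*Proof.* Since $q$ is connected and has a variable, every atom has a variable and the Gaifman graph is connected. Choose a variable $x$ that occurs in the largest number of non-exogenous atoms, and let $\alpha$ be one of them. Suppose that a non-exogenous atom $\beta$ misses $x$.

If $\alpha$ and $\beta$ share no variable, then a shortest path from the variables of $\alpha$ to those of $\beta$ is non-hierarchical.

If they share a variable $y$, then $\beta$ contains $y$ but not $x$. By the choice of $x$, some non-exogenous atom $\alpha'$ contains $x$ but not $y$. The variables $x$ and $y$ are adjacent through $\alpha$, so $\alpha'$ and $\beta$ induce the non-hierarchical path $x-y$. Both cases contradict the assumption. ∎

**Lemma 3.4.** *Let $q$ be a self-join-free CQ$^\neg$ with no non-hierarchical path. Given $D$ over $\mathcal S_X$, the coefficients of the polynomial $P_q(p)=\Pr[q(D_p)=1]$ can be computed in polynomial time.*

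*Proof.* Apply the first of the following rules that fits.

1. *No non-exogenous atom has a variable.* The only endogenous facts that can affect $q$ are those named by these atoms, and their number is bounded by a constant. Evaluate $q$ for each subset of them, and add up the probabilities of the subsets for which it holds.

2. *The query splits into nonempty parts $q_1,q_2$ with no common variable.* The parts use disjoint sets of relations, so $P_q=P_{q_1}P_{q_2}$.

3. *Otherwise,* Lemma 3.3 gives a variable $x$ that occurs in every non-exogenous atom. The query is the disjunction of the queries $q[x\to c]$ over $c\in\mathrm{Dom}(D)$. An endogenous fact can affect $q[x\to c]$ only if it has $c$ wherever the unique atom of its relation has $x$. Hence, the disjuncts depend on disjoint sets of endogenous facts, and
$$P_q=1-\prod_{c\in\mathrm{Dom}(D)}\big(1-P_{q[x\to c]}\big).$$

The new queries are safe and self-join-free. They have no non-hierarchical path, since it would also be one in $q$. Each call removes an atom or a variable, so the recursion has constant depth and polynomially many calls.

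Finally, let $m=|D_{\mathsf n}|$. Every intermediate polynomial is the probability of an event about $D_p$, that is, a sum of at most $2^m$ terms of the form $p^j(1-p)^{m-j}$. So its degree is at most $m$, and its coefficients are integers of $O(m)$ bits. ∎

The integrand of (2) is the difference of two such polynomials: one for $D$ with $f$ made exogenous, and one for $D$ with $f$ deleted. Integrating term by term proves the positive side of Theorem 3.1.

### 3.3 One Reduction for the Hard Queries

Now let $q$ be a self-join-free CQ$^\neg$ in which $\alpha$ and $\beta$ induce a non-hierarchical path $z_0-\dots-z_k$. We reduce from computing the number $|\mathrm{IS}(G)|$ of independent sets of a bipartite graph $G=(A\cup B,E)$, which is #P-complete [12]. An isolated vertex only doubles this number, so we assume that there are none.

We first encode $G$ as a database. Regard the vertices, the edges and a symbol $\odot$ as distinct fresh constants, and let $\Delta$ consist of these and the constants of $q$. For an edge $e=(a,b)$ with $a\in A$ and $b\in B$, define the assignment $h_e$ by

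$$h_e(z_0)=a,\qquad h_e(z_k)=b,\qquad h_e(z_i)=e\quad(0<i<k),$$

with all other variables sent to $\odot$. Since $z_0$ is the only variable of the path in $\alpha$, the fact $f_a=h_e(\alpha)$ depends only on $a$. Likewise, $f_b=h_e(\beta)$ depends only on $b$. Distinct vertices get distinct facts.

The database $D^G$ is defined as follows.

- The relation of a positive atom $\gamma$ consists of the facts $h_e(\gamma)$ for $e\in E$.
- The relation of a negative atom consists of all facts over $\Delta$, except that for $\gamma\notin\{\alpha,\beta\}$ we omit from the relation of $\gamma$ the facts $h_e(\gamma)$ for $e\in E$.
- The facts $f_v$ for $v\in A\cup B$ are endogenous, and all others are exogenous.

This database can be built in polynomial time. It is over $\mathcal S_X$, since $\alpha$ and $\beta$ are non-exogenous.

Given a set $F$ of endogenous facts, call a vertex $v$ *active* if its atom ($\alpha$ for $v\in A$, and $\beta$ for $v\in B$) is positive and $f_v\in F$, or is negative and $f_v\notin F$.

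**Lemma 3.5.** *The query $q$ holds in $D^G_{\mathsf x}\cup F$ if and only if some edge of $G$ has two active endpoints.*

*Proof.* The assignment $h_e$ satisfies every atom other than $\alpha$ and $\beta$. It satisfies these two as well when the endpoints of $e$ are active.

Conversely, let $h$ satisfy all atoms. By safety, its values lie in $\Delta$. For each atom $\gamma$, the fact $h(\gamma)$ is then one of the facts $h_e(\gamma)$. Indeed, if $\gamma$ is positive, no other fact of its relation is present. If $\gamma$ is negative, no other fact of its relation over $\Delta$ is absent. So, on the variables of each atom, $h$ agrees with some $h_e$.

For $i=1,\dots,k$, some atom contains $z_{i-1}$ and $z_i$, so $h$ agrees with some $h_{e_i}$ on these two variables. For $0<i<k$ we get $e_i=h(z_i)=e_{i+1}$. Thus, all the $e_i$ are the same edge $(a,b)$, with $h(z_0)=a$ and $h(z_k)=b$. It follows that $h(\alpha)=f_a$ and $h(\beta)=f_b$. As $h$ satisfies $\alpha$ and $\beta$, both $a$ and $b$ are active. ∎

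**Lemma 3.6.** *A polynomial $Z\in\mathbb Q[t]$ of degree at most $n$ can be computed in polynomial time from the numbers*

$$s_r=\int_0^1 Z(t)\,(1-t^r)\,dt,\qquad r=1,\dots,n+1.$$

*Proof.* These are $n+1$ linear equations in the $n+1$ coefficients of $Z$, with matrix entries $\frac1{j+1}-\frac1{j+r+1}$ for $j=0,\dots,n$. It suffices to show that the kernel is trivial, since Gaussian elimination then finds $Z$.

Let $W$ have degree at most $n$ and satisfy $\int_0^1W(t)(1-t^r)\,dt=0$ for $r=1,\dots,n+1$. This also holds for $r=0$. Subtracting consecutive equations gives $\int_0^1W(t)\,t^r(1-t)\,dt=0$ for $r=0,\dots,n$. By linearity, $\int_0^1W(t)^2(1-t)\,dt=0$, and so $W=0$. ∎

*Proof of the hardness side of Theorem 3.1.* Let $G$ have $n$ vertices. When each endogenous fact is kept with probability $p$, the vertices are active independently. Let $t$ be the probability that a vertex of $B$ is inactive, so $t=1-p$ or $t=p$ according to the sign of $\beta$. Let $Z(t)$ be the probability that the active vertices form an independent set of $G$. Each vertex is active with probability $t$ or $1-t$, so $Z$ is a polynomial of degree at most $n$. At $t=1/2$ the active set is uniformly distributed, whatever the signs, and therefore

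$$|\mathrm{IS}(G)|=2^n\,Z(1/2). \tag{3}$$

For $r\ge1$, let $G_r$ be the disjoint union of $G$ and a star, with center $c$ on the side of $A$ and $r$ leaves on the side of $B$. Inserting $f_c$ switches the status of $c$ and of no other vertex. By Lemma 3.5 applied to $G_r$, this changes the query answer exactly when the active vertices of $G$ are independent and some leaf is active. That event has probability $Z(t)(1-t^r)$. The change is always $+1$ if $\alpha$ is positive, and always $-1$ if $\alpha$ is negative. Hence, (2) gives

$$\big|\mathrm{Shapley}(D^{G_r},q,f_c)\big|=\int_0^1Z(t)\,(1-t^r)\,dt.$$

By Lemma 3.6, the Shapley values for $r=1,\dots,n+1$ yield $Z$, and (3) then yields $|\mathrm{IS}(G)|$. Membership in $\mathrm{FP}^{\#\mathrm P}$ was shown in Section 2. ∎

This completes the proof of Theorem 3.1.

**Example 3.7.** Take query (1) with $X=\{\mathrm{Works},\mathrm{Admitted}\}$, where the two ends of the path have opposite signs. Let $G$ be a single edge. Then $t=p$ and $Z(t)=1-t(1-t)$. For $r=1,2,3$, the Shapley values of $\mathrm{Doctor}(c)$ are $\frac5{12}$, $\frac{11}{20}$ and $\frac{37}{60}$. They determine $Z$, and $4Z(1/2)=3$ is the number of independent sets. ∎

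#### Remark

Let $A_x$ be the set of atoms that contain $x$. A query is *hierarchical* if every two such sets are nested or disjoint. For $X=\emptyset$, this is equivalent to having no non-hierarchical path, so Theorem 3.1 contains [13, Theorem 3.1].

Indeed, if $A_x$ and $A_y$ intersect and are not nested, then $x-y$ is a non-hierarchical path. Conversely, take a path in a hierarchical query, and a variable $z$ on it with $|A_z|$ largest. If $u,v$ are consecutive on the path and $A_u\subseteq A_z$, then $A_v$ meets $A_z$, and so $A_v\subseteq A_z$. Thus, $z$ occurs in every atom that meets the path. In a non-hierarchical path, however, no variable occurs in both $\alpha$ and $\beta$.

## 4 Further Applications

### 4.1 Application to Probabilistic Query Evaluation

The same lemmas give the probabilistic counterpart of the dichotomy [13, Section 4.3]. Here, facts are present independently with given rational probabilities, and the facts of the relations in $X$ have probability $1$. Let $q$ be a self-join-free CQ$^\neg$.

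If $q$ has no non-hierarchical path, then the rules of Lemma 3.4, applied to numbers in place of polynomials, compute its probability in polynomial time. If $q$ has such a path, give the endogenous facts of $D^G$ probability $1/2$ and the others probability $1$. By Lemma 3.5, the probability of $q$ is $1-|\mathrm{IS}(G)|/2^n$, so computing it is #P-hard.

### 4.2 Application to Databases without Exogenous Facts

Bienvenu et al. [4, Remark 2.2] ask whether the Shapley value is #P-hard for some CQ when all facts are endogenous. The star argument answers this when combined with a theorem of Amarilli and Kimelfeld [1]: for $q_{\mathsf{RST}}()\ \text{:-}\ R(x),S(x,y),T(y)$, it is #P-hard to count the subsets of a given database that satisfy the query.

**Proposition 4.1.** *Computing $\mathrm{Shapley}(D,q_{\mathsf{RST}},f)$ is $\mathrm{FP}^{\#\mathrm P}$-complete even when $D_{\mathsf x}=\emptyset$.*

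*Proof.* Let $D$ have $m$ facts, all endogenous, and let $Z(p)=\Pr[q_{\mathsf{RST}}(D_p)=0]$. This polynomial has degree at most $m$, and the number of satisfying subsets is $2^m(1-Z(1/2))$. Using fresh constants, add the endogenous facts $R(c)$, $S(c,b_i)$ and $T(b_i)$ for $i=1,\dots,r$. No match of the query mixes old and new facts, so by (2) the Shapley value of $R(c)$ is

$$\int_0^1Z(p)\,\big(1-(1-p^2)^r\big)\,dp.$$

It remains to show that the linear system for $r=1,\dots,m+1$ has a trivial kernel. Suppose that $W\neq0$ is in the kernel. Subtracting consecutive equations, as in Lemma 3.6, gives $\int_0^1W(p)\,p^2\,V(p^2)\,dp=0$ for every polynomial $V$ of degree at most $m$. Take $V(u)=\prod_i(u-p_i^2)$, where the $p_i$ are the at most $m$ points of $(0,1)$ at which $W$ changes sign. The integrand is then a nonzero polynomial that does not change sign on $[0,1]$, a contradiction. ∎

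## 5 Concluding Remarks

We have proved the dichotomy of Reshef, Kimelfeld and Livshits for self-join-free CQs with safe negation and exogenous relations, using one recursion and one reduction. Both concern the probability of the query as a polynomial in $p$: the algorithm computes this polynomial and integrates, and the reduction recovers it from integrals.

The absence of self-joins is used for independence in Lemma 3.4, and for defining the relation of each atom separately in $D^G$, so queries with self-joins need further ideas. The reduction also needs exact Shapley values, and it does not address the approximation results of [13, Section 5].
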